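\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}[dfn]{Algorithm}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{exm}[dfn]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sign}

\title{Gauss-Newton-type methods for degenerate bilevel optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Fliege, Tin and Zemkoho proved that a Gauss-Newton method for the value function optimality conditions of a bilevel program converges quadratically under strict complementarity, two linear independence conditions, and positive definiteness of a Hessian. We construct a Gauss-Newton-type method for which the first three assumptions can be deleted and the fourth can be weakened to a rank condition, called primal regularity. This condition allows nonunique multipliers, and it can hold when the optimality system has no error bound of any H\"older order. For arbitrary smooth data, a stronger form of it holds at every solution after almost every linear perturbation of the upper-level objective alone. For affine constraints, the stronger form is the exact threshold for superlinear convergence that survives small perturbations: without it, no deterministic method has this property. Finally, for a class of problems that includes linear lower-level programs, we obtain quadratic convergence from every feasible starting point.

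\section{Introduction}
This paper is concerned with the optimistic bilevel program
\begin{equation}\label{bp}
\min_{x,y}~F(x,y)\quad\mbox{s.t.}\quad G(x,y)\le0,\quad y\in S(x):=\arg\min_y\{f(x,y):g(x,y)\le0\},
\end{equation}
with $x\in\R^n$, $y\in\R^m$, real-valued objectives $F$ and $f$, and constraint functions $G$ and $g$ having $q$ and $p$ components. Throughout, these functions have locally Lipschitz continuous second derivatives. They need not be analytic or semialgebraic.

With the lower-level value function $\varphi(x):=\inf_y\{f(x,y):g(x,y)\le0\}$, the inclusion $y\in S(x)$ reads $g(x,y)\le0$, $f(x,y)\le\varphi(x)$. Under partial calmness \cite{YZ}, the last constraint can be penalized exactly with a parameter $\lambda$. This leads to optimality conditions which form an overdetermined nonsmooth system $\Upsilon^\lambda(z)=0$. Fliege, Tin and Zemkoho \cite{FTZ} apply the Gauss-Newton method to this system. Their main result, recalled in Theorem \ref{old}, requires strict complementarity, linear independence of the active gradients at both levels, and a positive definite Hessian of the upper-level Lagrangian.

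Two later papers treat the same system. Tin and Zemkoho \cite{TZ} use a Levenberg-Marquardt method for a smoothed version, assuming an error bound for the smoothed equations. Jolaoso, Mehlitz and Zemkoho \cite{JMZ} develop a nonsmooth Levenberg-Marquardt method, whose local theory rests on generalized derivatives of full column rank and so concerns isolated zeros. A related square system is solved in \cite{FZZ}. Isolatedness is a real restriction here. Lower-level linear independence cannot always be restored by perturbation \cite{JHHZ}, and its failure at a solution can produce a continuum of zeros; see Example \ref{kink}.

For general complementarity systems, nonisolated solutions can be handled by the LP-Newton and constrained Levenberg-Marquardt methods, under a Lipschitzian error bound for each branch of the system \cite{FFH,FHIS}. Closest to our approach are the active-set methods of Daryina, Izmailov and Solodov \cite{DIS} and, in nonlinear programming, of Wright \cite{Wright}. They identify the quantities that vanish at the solution, in the manner of \cite{FFK}, and then solve a smooth system. The identification step again depends on a Lipschitzian or H\"olderian error bound.

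We keep the reduction to a smooth system but do without the error bound. Sorting the constraint values and multipliers at the starting point leaves at most $3p+2q+1$ candidate systems. We run a Gauss-Newton iteration on them in turn, with a test ensuring that every run which is not abandoned converges quadratically to a true solution. Our main result, Theorem \ref{main}, shows that there is such a run near every \emph{primal regular} solution. Positive definiteness alone implies primal regularity. So does full column rank of a single generalized Jacobian, and so does a Lipschitzian error bound at a solution with isolated primal part. Example \ref{flat} is primal regular with none of these properties. A variant of the method needs no penalty parameter.

Section \ref{SecSharp} determines how restrictive the assumption is. Its stronger form holds for almost every linear perturbation of $F$, however degenerate the constraints are (Theorem \ref{generic}). For affine constraints, this form is necessary and sufficient for the existence of a deterministic method that converges locally superlinearly on all nearby problems (Theorem \ref{sharp}). The method is globalized in Section \ref{SecGlobal}.

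\section{Optimality conditions and sign pattern reformulation}
Write $\xi:=(x,y)$ and $z:=(\xi,u,v,w)$ with $u,w\in\R^p$ and $v\in\R^q$. We call $\xi$ the \emph{primal part} of $z$. The symbol $\nabla$ denotes the gradient of a scalar function and the Jacobian of a vector function. The Lagrangians
\[
L^\lambda(z):=F(\xi)+g(\xi)^T(u-\lambda w)+G(\xi)^Tv,\qquad \mathcal L(\xi,w):=f(\xi)+g(\xi)^Tw
\]
are always differentiated in the primal variables. With the Fischer-Burmeister function $\phi(a,b):=\sqrt{a^2+b^2}-a-b$ applied componentwise, the system of \cite{FTZ} is
\begin{equation}\label{ups}
\Upsilon^\lambda(z):=\begin{pmatrix}H^\lambda(z)\\ \phi(u,-g(\xi))\\ \phi(v,-G(\xi))\\ \phi(w,-g(\xi))\end{pmatrix}=0,
\qquad\mbox{where}\quad H^\lambda(z):=\begin{pmatrix}\nabla L^\lambda(z)\\ \nabla_y\mathcal L(\xi,w)\end{pmatrix}.
\end{equation}
A point $\xi$ is \emph{lower-level regular} if some vector has a negative inner product with $\nabla_yg_i(\xi)$ for all active $g_i$, and it satisfies LLICQ if these gradients are linearly independent. \emph{Upper-level regularity} and ULICQ are defined in the same way from the full gradients of all active $g_i$ and $G_j$. Under partial calmness, joint convexity of $f$ and $g$, finiteness of $\varphi$, and the two regularity conditions, a local solution of \eqref{bp} is the primal part of a zero of some $\Upsilon^\lambda$ \cite[Theorem 2.2]{FTZ}.

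Let
\[
c(z):=(-g(\xi),-G(\xi),u,v,w)\in\R^\ell,\qquad \ell:=3p+2q.
\]
The components of $c$ form the \emph{pairs} $(u_i,-g_i)$, $(v_j,-G_j)$ and $(w_i,-g_i)$. Strict complementarity means that no pair equals $(0,0)$. The result to be improved is the following.

\begin{thm}[{\cite[Theorems 3.3 and 3.5]{FTZ}}]\label{old}
Let $\lambda>0$ and $\Upsilon^\lambda(\bar z)=0$. Assume strict complementarity, LLICQ, ULICQ, and positive definiteness of $\nabla^2L^\lambda(\bar z)$. Then $\nabla\Upsilon^\lambda(\bar z)$ has full column rank, and Gauss-Newton iterates for \eqref{ups} that converge to $\bar z$ do so Q-quadratically.
\end{thm}

A set $A\subseteq\{1,\dots,\ell\}$ is \emph{covering} if it contains the index of at least one member of each pair. To such a set we attach the smooth mapping
\[
E_A(z):=\big(H^\lambda(z),\,(c_i(z))_{i\in A}\big).
\]
If $A$ is covering and $c_i(z)\ge0$ for all $i\notin A$, then
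\begin{equation}\label{res}
\norm{\Upsilon^\lambda(z)}\le4\norm{E_A(z)}.
\end{equation}
Indeed, $\phi$ vanishes on each pair once the members indexed by $A$ are replaced by zero, $\phi$ has Lipschitz constant $1+\sqrt2$, and each index occurs in at most two pairs.

Consider \emph{patterns} $\sigma\in\{-1,0,1\}^\ell$ whose zero entries form a covering set. Let $\Sigma_+$ consist of those with no negative entry. Let $\Sigma_*$ consist of those in which $-1$ occurs only in positions of components $u_i$, and only when the entry for $w_i$ is $1$. We study the system
\begin{equation}\label{sys}
H^\lambda(z)=0,\qquad \sgn c(z)\in\Sigma,
\end{equation}
for fixed $\lambda\ge0$ and $\Sigma\in\{\Sigma_+,\Sigma_*\}$. For $\Sigma=\Sigma_+$, its solutions are exactly the zeros of $\Upsilon^\lambda$. The set $\Sigma_*$ will be used in Subsection \ref{SecFree} to eliminate $\lambda$.

\section{Gauss-Newton-type method without strict complementarity}
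For a matrix $M$ and $\tau>0$, let $M^+_\tau$ be the Moore-Penrose inverse of the matrix obtained from $M$ by setting all singular values not exceeding $\tau$ to zero. Then $M^+_\tau M$ and $MM^+_\tau$ are orthogonal projections, and
\begin{equation}\label{svd}
\norm{M^+_\tau}\le1/\tau,\qquad\norm{(I-MM^+_\tau)M}\le\tau.
\end{equation}
If $M$ has full column rank and nothing is truncated, then $M^+_\tau=(M^TM)^{-1}M^T$, and the step below is the usual Gauss-Newton step.

\begin{alg}[Sorted Gauss-Newton Method for Bilevel Optimization]\label{local}\leavevmode
\begin{description}
\item[Step 0:] Choose $z^0$. Let $\theta_0<\dots<\theta_{\bar\jmath}$ be the distinct numbers among $0,|c_1(z^0)|,\dots,|c_\ell(z^0)|$. Set $j:=0$.
\item[Step 1:] If $j>\bar\jmath$, report failure and stop. Set $A:=\{i:|c_i(z^0)|\le\theta_j\}$, $k:=0$ and $r_0:=\norm{E_A(z^0)}$. Set $\sigma_i:=0$ for $i\in A$ and $\sigma_i:=\sgn c_i(z^0)$ for $i\notin A$. If $\sigma\notin\Sigma$ or $r_0>1/4$, set $j:=j+1$ and repeat Step 1.
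\item[Step 2:] If $r_k=0$, stop. Otherwise compute
\begin{equation}\label{step}
d^k:=-\nabla E_A(z^k)^+_{r_k}E_A(z^k),\qquad z^{k+1}:=z^k+d^k,\qquad r_{k+1}:=\norm{E_A(z^{k+1})}.
\end{equation}
\item[Step 3:] If
\begin{equation}\label{test}
\norm{d^k}\le\frac{r_k}{\sqrt{r_0}},\qquad r_{k+1}\le\frac{r_k^2}{\sqrt{r_0}},\qquad\sigma_ic_i(z^{k+1})\ge\tfrac12|c_i(z^0)|\quad\mbox{for } i\notin A,
\end{equation}
accept $z^{k+1}$, set $k:=k+1$ and go to Step 2. Otherwise set $j:=j+1$ and go to Step 1.
\end{description}
\end{alg}

The iterations made with one set $A$ form a \emph{run}. There are at most $\ell+1$ runs, all starting at $z^0$. A run is \emph{successful} if it is never abandoned in Step 3. A run that stops in Step 2 is continued as a constant sequence. The first lemma needs no regularity assumption.

\begin{lem}\label{run}
The accepted iterates of every run satisfy $r_k\le2^{-1-2^k}$. A successful run converges Q-quadratically to a solution $z^*$ of \eqref{sys} with $\norm{z^*-z^0}\le2\sqrt{r_0}$. If $E_A$ is affine, it stops after finitely many steps.
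\end{lem}
\begin{proof}
The case $r_0=0$ is trivial, so let $\rho:=\sqrt{r_0}\in(0,1/2]$. By \eqref{test}, $r_{k+1}/\rho\le(r_k/\rho)^2$. Hence $r_k\le\rho^{1+2^k}$ and $r_{k+1}\le r_k/2$. In a successful run the steps are therefore summable, and the limit satisfies $\norm{z^k-z^*}\le2r_k/\rho$ and $E_A(z^*)=0$. Since $c_i(z^0)\ne0$ for $i\notin A$, the last test in \eqref{test} gives $\sgn c(z^*)=\sigma\in\Sigma$. If $\Lambda$ is a Lipschitz constant of $E_A$ on a ball containing the run, then $r_k\le\Lambda\norm{z^k-z^*}$, and so
\[
\norm{z^{k+1}-z^*}\le2r_k^2/r_0\le(2\Lambda^2/r_0)\norm{z^k-z^*}^2.
\]
If $E_A$ is affine, then $E_A(z)=M(z-z^*)$. Once $r_k$ is below every positive singular value of $M$, we get $E_A(z^{k+1})=(I-MM^+)M(z^k-z^*)=0$.
\end{proof}

This also bounds the effort spent on abandoned runs. For $\Sigma=\Sigma_+$, inequality \eqref{res} gives $\norm{\Upsilon^\lambda(z^k)}\le2^{1-2^k}$ at accepted iterates. If the algorithm is stopped as soon as $\norm{\Upsilon^\lambda(z^k)}\le\epsilon$, where $0<\epsilon<1$, then it makes at most
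\begin{equation}\label{cost}
(\ell+1)\lceil\log_2\log_2(2/\epsilon)\rceil
\end{equation}
steps in total. It remains to show that it does not report failure.

\subsection{Primal regularity and convergence}
For a solution $\bar z$ of \eqref{sys}, put $\bar A:=\{i:c_i(\bar z)=0\}$. This set is covering. For a covering set $A\subseteq\bar A$, consider the condition
\begin{equation}\label{R}
\nabla E_A(\bar z)d=0\quad\Longrightarrow\quad d_\xi=0,
\end{equation}
where $d=(d_\xi,d_u,d_v,d_w)$. It places no restriction on the multiplier components of $d$, and is modelled on the noncritical multipliers of Izmailov and Solodov \cite{IS}.

\begin{dfn}
A solution $\bar z$ is \emph{primal regular} if \eqref{R} holds for $A=\bar A$. It is \emph{fully primal regular} if \eqref{R} holds for every covering set $A\subseteq\bar A$.
\end{dfn}

To give sufficient conditions, let $T\subseteq\R^{n+m}$ be the subspace orthogonal to the gradients of all constraints active at $\bar\xi$. Let $T_+\supseteq T$ be the subspace orthogonal to the $\nabla g_i(\bar\xi)$ with $(\bar u_i,\bar w_i)\ne(0,0)$ and the $\nabla G_j(\bar\xi)$ with $\bar v_j\ne0$. A symmetric matrix $Q$ is \emph{nondegenerate on} $T$ if $e\in T$ and $Qe\in T^\perp$ imply $e=0$. As in \cite{FTZ}, $\partial_C\Upsilon^\lambda$ is the set of matrices whose rows are Clarke subgradients of the components of $\Upsilon^\lambda$.

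\begin{thm}\label{suff}
Let $\bar z$ solve \eqref{sys} and let $Q:=\nabla^2L^\lambda(\bar z)$.
\begin{itemize}
\item[(a)] If $Q$ is positive definite on $T_+$, then $\bar z$ is fully primal regular.
\item[(b)] If $Q$ is nondegenerate on $T$, then $\bar z$ is primal regular. If also $T=T_+$, it is fully primal regular.
\item[(c)] Let $\Sigma=\Sigma_+$. If some element of $\partial_C\Upsilon^\lambda(\bar z)$ has full column rank, or if $\norm{\xi-\bar\xi}\le\kappa\norm{\Upsilon^\lambda(z)}$ for some $\kappa$ and all $z$ near $\bar z$, then $\bar z$ is primal regular.
\end{itemize}
\end{thm}
\begin{proof}
Let $A\subseteq\bar A$ be covering and $\nabla E_A(\bar z)d=0$. The first block of this equation is
\begin{equation}\label{block}
Qd_\xi+\nabla g(\bar\xi)^T(d_u-\lambda d_w)+\nabla G(\bar\xi)^Td_v=0.
\end{equation}
If one member of a pair is nonzero at $\bar z$, then the other is indexed by $A$. It follows that $d_\xi\in T_+$, and that the components of $d_u,d_v,d_w$ belonging to inactive constraints vanish. Since $A$ is covering, we also have
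\[
d_{u_i}\nabla g_i(\bar\xi)^Td_\xi=d_{w_i}\nabla g_i(\bar\xi)^Td_\xi=d_{v_j}\nabla G_j(\bar\xi)^Td_\xi=0\quad\mbox{for all }i,j.
\]
The inner product of \eqref{block} with $d_\xi$ thus gives $d_\xi^TQd_\xi=0$, which proves (a). Moreover, \eqref{block} shows that $Qd_\xi\in T^\perp$. As $d_\xi\in T$ whenever $A=\bar A$ or $T=T_+$, we obtain (b).

For (c), let $A=\bar A$. At a pair $(a,0)$ with $a>0$, the partial derivative of $\phi$ with respect to $a$ is zero, and likewise with the arguments exchanged. By the chain rule, every row of an element of $\partial_C\Upsilon^\lambda(\bar z)$ is therefore a linear combination of rows of $\nabla E_{\bar A}(\bar z)$. Under the first assumption this gives $d=0$. Under the second, \eqref{res} gives $\Upsilon^\lambda(\bar z+td)=O(t^2)$ as $t\to0$, so $d_\xi=0$.
\end{proof}

Before turning to convergence, we show why the iteration of \cite{FTZ} has to be modified.

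\begin{exm}\label{singular}
Let $F=\frac12(x^2-4xy+5y^2)$, $f=\frac12(y-x)^2$, $g=-y$ and $\lambda=2$, with no upper-level constraint. Then
\[
H^\lambda(x,y,u,w)=(x-2y,\;-2x+5y-u+2w,\;y-x-w).
\]
The zero $\bar z=0$ satisfies all assumptions of Theorem \ref{old} except strict complementarity, so it is fully primal regular. At $z=(0,t,t,t)$ with $t>0$, the last two components of $\nabla\Upsilon^\lambda(z)d$ are multiples of $d_u+d_y$ and $d_w+d_y$. Hence $(2,1,-1,-1)$ lies in the kernel of $\nabla\Upsilon^\lambda(z)$, and the Gauss-Newton step for \eqref{ups} is undefined at points arbitrarily close to $\bar z$.
\end{exm}

The next two lemmas concern the smooth mappings $E_A$ and the estimate
\begin{equation}\label{EB}
\dist(z,E_A^{-1}(0))\le\kappa\norm{E_A(z)}\quad\mbox{for some $\kappa$ and all $z$ near $\bar z$}.
\end{equation}

\begin{lem}\label{bound}
Condition \eqref{R} implies \eqref{EB}. It also implies that all zeros of $E_A$ near $\bar z$ have primal part $\bar\xi$.
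\end{lem}
\begin{proof}
Let $W:=\ker\nabla E_A(\bar z)$. The vectors in $W$ have zero primal part, and $E_A$ is affine in $(u,v,w)$ for fixed $\xi$. Hence $E_A$ vanishes on $\bar z+W$. Choose $\alpha>0$ with $\norm{\nabla E_A(\bar z)e}\ge2\alpha\norm e$ for $e\in W^\perp$. Let $\hat z$ be the projection of $z$ onto $\bar z+W$. By continuity of $\nabla E_A$, for $z$ near $\bar z$ we have
\[
\norm{E_A(z)}=\Big\lVert\int_0^1\nabla E_A(\hat z+t(z-\hat z))(z-\hat z)\,dt\Big\rVert\ge\alpha\norm{z-\hat z}.
\]
Both assertions follow.
\end{proof}

The second lemma adapts the standard argument of Yamashita and Fukushima \cite{YF} to truncated steps. For low-rank Newton steps in general, see \cite{Gat}.

\begin{lem}\label{gn}
Let $E_A(\bar z)=0$ and let \eqref{EB} hold. There are $\delta>0$ and $K\ge1$ such that, if $\norm{z^0-\bar z}\le\delta$, the iteration \eqref{step}, made without tests, converges to a zero $z^*$ of $E_A$ and satisfies, for all $k\ge0$,
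\[
\norm{d^k}\le Kr_k,\quad r_{k+1}\le Kr_k^2,\quad\norm{z^k-\bar z}\le K\norm{z^0-\bar z},\quad\norm{z^{k+1}-z^*}\le K\norm{z^k-z^*}^2.
\]
\end{lem}
\begin{proof}
Let $\Lambda$ be a Lipschitz constant of $E_A$ and $\nabla E_A$ on the unit ball around $\bar z$. Take $\eta>0$ small and $\norm{z-\bar z}\le\eta$ with $r:=\norm{E_A(z)}>0$. Put $M:=\nabla E_A(z)$ and $e:=z-\hat z$, where $\hat z$ is a zero of $E_A$ nearest to $z$. Then $\norm e\le\kappa r$, and $E_A(z)=Me+\omega$ with $\norm\omega\le\Lambda\kappa^2r^2$. By \eqref{svd}, the step $d:=-M_r^+E_A(z)$ satisfies
\begin{align*}
\norm d&\le\norm e+\norm\omega/r\le K_1r,\\
\norm{E_A(z+d)}&\le\norm{(I-MM_r^+)(Me+\omega)}+\Lambda\norm d^2\le r\norm e+\norm\omega+\Lambda\norm d^2\le K_2r^2,
\end{align*}
where $K_1:=\kappa+\Lambda\kappa^2$ and $K_2:=K_1+\Lambda K_1^2$. Here $\eta$ is so small that \eqref{EB} applies and that $\hat z$ and $z+d$ lie in the unit ball around $\bar z$.

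Choose $\delta$ with $K_2\Lambda\delta\le1/2$ and $(1+2K_1\Lambda)\delta\le\eta$. By induction, $r_{k+1}\le r_k/2$ and $\norm{z^k-\bar z}\le(1+2K_1\Lambda)\norm{z^0-\bar z}\le\eta$. The iterates therefore converge to a zero $z^*$, and
\[
\norm{z^{k+1}-z^*}\le2K_1r_{k+1}\le2K_1K_2\Lambda^2\norm{z^k-z^*}^2.\qedhere
\]
\end{proof}

We can now prove the main result. For $\Sigma=\Sigma_+$ it is a statement about the zeros of $\Upsilon^\lambda$.

\begin{thm}\label{main}
Let $\bar z$ be a solution of \eqref{sys} that is primal regular or, more generally, satisfies \eqref{EB} for $A=\bar A$. There are $\delta,C>0$ such that the following hold whenever $\norm{z^0-\bar z}\le\delta$.
\begin{itemize}
\item[(i)] Algorithm \ref{local} abandons at most $\ell$ runs and then makes a successful one. This run converges Q-quadratically to a solution $z^*$ of \eqref{sys} with $\norm{z^*-\bar z}\le C\norm{z^0-\bar z}^{1/2}$.
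\item[(ii)] If $\bar z$ is fully primal regular, in particular if $\nabla^2L^\lambda(\bar z)$ is positive definite, then
\[
\xi^*=\bar\xi,\qquad\norm{z^*-\bar z}\le C\norm{z^0-\bar z},\qquad\norm{z^{k+1}-z^*}\le C\norm{z^k-z^*}^2\quad\mbox{for all }k\ge0.
\]
\end{itemize}
\end{thm}
\begin{proof}
Take $\delta$ and $K$ from Lemma \ref{gn} for $\bar A$, and a Lipschitz constant $\Lambda$ of $E_{\bar A}$ near $\bar z$. Choose $\gamma>0$ with $|c_i(\bar z)|\ge\gamma$ for $i\notin\bar A$. Reduce $\delta$ so that $\Lambda\delta\le\min\{1/4,K^{-2}\}$ and
\[
|c_i(z)-c_i(\bar z)|\le\gamma/4\quad\mbox{for all $i$, whenever }\norm{z-\bar z}\le K\delta.
\]
Then $|c_i(z^0)|\le\gamma/4$ for $i\in\bar A$ and $|c_i(z^0)|\ge3\gamma/4$ for $i\notin\bar A$. So $\bar A$ is one of the candidate sets of Step 1. Its pattern is $\sigma=\sgn c(\bar z)\in\Sigma$, and its initial residual satisfies $r_0\le\min\{1/4,K^{-2}\}$. If the algorithm reaches this set, Lemma \ref{gn} yields the first two tests in \eqref{test} for every $k$. It also keeps the iterates within $K\delta$ of $\bar z$, so that
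\[
\sigma_ic_i(z^{k+1})\ge\tfrac34|c_i(\bar z)|\ge\tfrac35|c_i(z^0)|\quad\mbox{for }i\notin\bar A.
\]
Thus the run with $\bar A$ cannot be abandoned.

The candidate sets increase with $j$. Hence the algorithm makes a successful run with some covering set $A\subseteq\bar A$, for which $r_0\le\norm{E_{\bar A}(z^0)}\le\Lambda\norm{z^0-\bar z}$. Now (i) follows from Lemma \ref{run}.

In case (ii), Lemmas \ref{bound} and \ref{gn} apply to each of the finitely many covering subsets of $\bar A$. After reducing $\delta$, they apply to the successful run and give all three assertions.
\end{proof}

In (i), the quadratic factor may depend on $z^0$, while in (ii) it does not. Under the assumptions of Theorem \ref{old}, the only covering subset of $\bar A$ is $\bar A$ itself, and the proof of Theorem \ref{suff}(c) shows that $\nabla E_{\bar A}(\bar z)$ is injective. Near such a point, the algorithm consists of a single run of ordinary Gauss-Newton steps converging to $\bar z$. The next example lies outside both Theorem \ref{old} and the theories based on error bounds for \eqref{ups}.

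\begin{exm}\label{flat}
Let $\psi(x):=\exp(-1/x^2)$, with $\psi(0):=0$, and let
\[
F=\psi(x)+y,\qquad G=-x,\qquad f=y,\qquad g=(-y,\,-x-y).
\]
The unique solution of \eqref{bp} is $\bar\xi=0$. With $\bar u=(1+\lambda,0)$, $\bar v=0$ and $\bar w=(1,0)$, it gives a zero $\bar z$ of $\Upsilon^\lambda$ at which all four assumptions of Theorem \ref{old} fail. Every zero has $x=0$, because $x>0$ would force $v=u_2=w_2=0$ and then $\psi'(x)=0$. It also has $y=0$, because $w_1+w_2=1$. Varying $w$ with $u-\lambda w$ fixed gives a segment of zeros. Its direction has $d_{u_2}=\lambda d_{w_2}\neq0$, so $\bar z$ is not isolated.

Let $z(t)$ be obtained from $\bar z$ by setting $x=t>0$. Then $\norm{\Upsilon^\lambda(z(t))}=\psi'(t)$, while $z(t)$ is at distance $t$ from the set of zeros. So no H\"older error bound holds. For small $t$, the linearization of \eqref{ups} at $z(t)$ has a unique solution, which changes only $x$. The method of \cite{FTZ} thus maps $z(t)$ to $z(t^+)$ with
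\[
t^+=t-\frac{\psi'(t)}{\psi''(t)}=t-\frac{t^3}{2-3t^2},
\]
and converges sublinearly. On the other hand $T=\{0\}$, so $\bar z$ is primal regular by Theorem \ref{suff}(b). Algorithm \ref{local} converges Q-quadratically from every nearby point to a zero with primal part $\bar\xi$.

If the constraint $-y\le0$ is listed twice and its multipliers are split equally, the point remains primal regular without an error bound. In addition, every element of $\partial_C\Upsilon^\lambda(\bar z)$ then has two equal columns.
\end{exm}

\subsection{Method without penalty parameter}\label{SecFree}
The choice of $\lambda$ is delicate in practice, and large values cause ill-conditioning \cite{TZ}. However, $H^\lambda$ depends on $u$ and $\lambda$ only through $s:=u-\lambda w$. This allows the choice to be made after the computation.

\begin{cor}
Let $\bar z$ be a zero of $\Upsilon^{\bar\lambda}$ for some, possibly unknown, $\bar\lambda>0$. Suppose that $\nabla^2L^{\bar\lambda}(\bar z)$ is positive definite on $T_+$ or nondegenerate on $T$. Apply Algorithm \ref{local} with $\lambda=0$ and $\Sigma=\Sigma_*$, starting sufficiently close to $\bar\zeta:=(\bar\xi,\bar u-\bar\lambda\bar w,\bar v,\bar w)$. Then it converges Q-quadratically to a point $(\xi^*,s^*,v^*,w^*)$ such that
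\[
\Upsilon^\lambda(\xi^*,s^*+\lambda w^*,v^*,w^*)=0\quad\mbox{for every }\lambda\ge\max\big(\{0\}\cup\{-s_i^*/w_i^*:w_i^*>0\}\big).
\]
\end{cor}
\begin{proof}
A component $\bar u_i-\bar\lambda\bar w_i$ vanishes if $g_i$ is inactive, and can be negative only if $\bar w_i>0$. So $\bar\zeta$ solves \eqref{sys} for $\lambda=0$ and $\Sigma=\Sigma_*$, with the same Hessian and the same subspaces $T$ and $T_+$. Theorems \ref{suff} and \ref{main} give convergence to a solution of that system. There, $s_i^*\ge0$ if $w_i^*=0$, and $s_i^*=w_i^*=0$ if $g_i(\xi^*)<0$. For the stated $\lambda$, the vector $s^*+\lambda w^*$ is therefore nonnegative and complementary to $g(\xi^*)$. The other conditions in \eqref{ups} are unchanged.
\end{proof}

\section{Genericity and sharpness of primal regularity}\label{SecSharp}
\subsection{Linear perturbations of the upper-level objective}
Spingarn and Rockafellar \cite{SR} obtain generic regularity from Sard's theorem by perturbing both the objective and the constraints. For semialgebraic problems, generic optimality conditions are also available when only the objective is perturbed \cite{DIL}. Here the constraints are fixed and merely smooth, and they may violate every constraint qualification. The additional ingredient is that a $C^2$ function vanishes to second order at almost every point of its zero set.

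\begin{thm}\label{generic}
There is a Lebesgue null set $\mathcal N\subseteq\R^{n+m}$, depending only on $F$, $G$ and $g$, with the following property. If $b\notin\mathcal N$ and $F$ is replaced by $F(\xi)+b^T\xi$, then for all $f$, $\lambda$ and $\Sigma$, every solution of \eqref{sys} satisfies $T=T_+$ and has $\nabla^2L^\lambda$ nondegenerate on $T$. In particular, Theorem \ref{main}(ii) applies at every solution.
\end{thm}
\begin{proof}
Put $h:=(g,G)$. For $J\subseteq\{1,\dots,p+q\}$, including $J=\emptyset$, let $\mathcal M_J$ be the set of points at which $h_J=0$ and the gradients $\nabla h_i$, $i\in J$, are linearly independent. If nonempty, it is a $C^2$ manifold of dimension $n+m-|J|$. Cover it by countably many $C^2$ parametrizations $\chi:U\to\mathcal M_J$.

Let $B_\chi$ be the set of $t\in U$ at which some $h_i\circ\chi$ vanishes while its gradient or Hessian does not. For a $C^1$ function $\vartheta$, the set $\{\vartheta=0,\ \nabla\vartheta\ne0\}$ is a hypersurface and hence null. Applying this to each $h_i\circ\chi$ and its first partial derivatives shows that $B_\chi$ is null. In dimension zero it is empty. The mapping
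\[
\Psi_\chi:U\times\R^J\to\R^{n+m},\qquad\Psi_\chi(t,\nu):=-\nabla F(\chi(t))-\nabla h_J(\chi(t))^T\nu,
\]
is $C^1$ between spaces of equal dimension. So $\Psi_\chi(B_\chi\times\R^J)$ is null, and so is the set of critical values of $\Psi_\chi$, by Sard's theorem. Let $\mathcal N$ be the union of these sets over all $J$ and $\chi$.

Let $b\notin\mathcal N$ and let $\bar z$ be a solution. The vector $\mu:=(\bar u-\lambda\bar w,\bar v)$ is supported on the active constraints, and $\nabla F(\bar\xi)+b+\nabla h(\bar\xi)^T\mu=0$. Choose $J$ in the support of $\mu$ so that the $\nabla h_i(\bar\xi)$, $i\in J$, form a basis of the span of $\{\nabla h_i(\bar\xi):\mu_i\ne0\}$. Write $\nabla h(\bar\xi)^T\mu=\nabla h_J(\bar\xi)^T\nu$ and $\bar\xi=\chi(t)\in\mathcal M_J$. Then $b=\Psi_\chi(t,\nu)$, so $t\notin B_\chi$. Hence, for every active $h_i$, the gradient and Hessian of $h_i\circ\chi$ vanish at $t$.

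Put $Z:=\nabla\chi(t)$. The vanishing of the gradients gives the last inclusion in
\[
T\subseteq T_+\subseteq\ker\nabla h_J(\bar\xi)=\operatorname{range}Z\subseteq T,
\]
so these spaces coincide. Next, $\vartheta:=\mu^Th-\nu^Th_J$ is a combination of active constraints with $\nabla\vartheta(\bar\xi)=0$. Therefore $Z^T\nabla^2\vartheta(\bar\xi)Z=\nabla^2(\vartheta\circ\chi)(t)=0$. This means that $\nabla^2L^\lambda(\bar z)$ and $Q_\nu:=\nabla^2(F+\nu^Th_J)(\bar\xi)$ define the same bilinear form on $T$.

Finally, suppose that $Q_\nu Ze\in T^\perp$. Then $Q_\nu Ze+\nabla h_J(\bar\xi)^T\eta=0$ for some $\eta$, that is, $(e,\eta)\in\ker\nabla\Psi_\chi(t,\nu)$. Since $b$ is a regular value, $e=0$. The form is thus nondegenerate on $T$, and Theorem \ref{suff}(b) completes the proof.
\end{proof}

No such statement holds for assumptions that make the zero isolated.

\begin{exm}\label{kink}
Let $F=y+b^T\xi$, $G=(x-1,-x-1)$, $f=y$ and $g=(x-y,-x-y)$, so that $S(x)=\{|x|\}$. For all $b$ in the open set $|b_1|<1+b_2$, the solution of \eqref{bp} is the origin. Put $s:=\frac12(1+b_2-b_1,\,1+b_2+b_1)$. For every $\lambda>0$, the points $(0,s+\lambda w,0,w)$ with $w\ge0$ and $w_1+w_2=1$ form a segment of zeros of $\Upsilon^\lambda$. All of them are fully primal regular, since $T_+=\{0\}$.
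\end{exm}

\subsection{Exact threshold for affine constraints}
We now ask whether another method could work under a weaker assumption. A \emph{deterministic method} is any rule that produces $z^{k+1}$ from $z^0$ and from the values and derivatives of the data at $\xi^0,\dots,\xi^k$. Every evaluation point counts as an iterate, and a method that stops repeats its last point.

Fix $\lambda>0$ and a zero $\bar z$ of $\Upsilon^\lambda$. An \emph{$\epsilon$-perturbation} of the problem adds constants of size at most $\epsilon$ to the constraints, and changes $F$ and $f$ by at most $\epsilon$ in the $C^2$ norm on the unit ball around $\bar\xi$. The new objectives must again have locally Lipschitz second derivatives.

\begin{thm}\label{sharp}
Let $g$ and $G$ be affine.
\begin{itemize}
\item[(a)] If $\bar z$ is fully primal regular, there is $\epsilon>0$ such that, for every $\epsilon$-perturbation, all zeros within distance $\epsilon$ of $\bar z$ are fully primal regular. So Theorem \ref{main}(ii) applies at each of them.
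\item[(b)] Otherwise, let $\epsilon>0$, a deterministic method, and a countable set $D$ of starting points be given. There is an $\epsilon$-perturbation with a zero $\tilde z$ within distance $\epsilon$ of $\bar z$ such that all zeros near $\tilde z$ have primal part $\tilde\xi$, and the iterates of the method satisfy
\[
\liminf_{k\to\infty}\norm{\xi^k-\tilde\xi}^{1/k}>0\quad\mbox{for every }z^0\in D.
\]
\end{itemize}
\end{thm}

Taking $D$ dense in (b) excludes even local R-superlinear convergence. The last step of the proof uses the nested interval argument familiar from lower bounds for zero finding; see \cite{ST}.

\begin{proof}
(a) For a covering set $A\subseteq\bar A$, split $\nabla E_A=[U\;\;V]$ into primal and multiplier columns. Since the constraints are affine, $V$ is the same at all points and for all perturbations. Condition \eqref{R} says that $\Pi U$ is injective, where $\Pi$ is the projection onto $(\operatorname{range}V)^\perp$. This persists under small changes of $U$. For small $\epsilon$, the components of $c$ outside $\bar A$ also remain nonzero, so no other sets $A$ need to be considered.

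(b) Choose a covering set $A\subseteq\bar A$ and $d\in\ker\nabla E_A(\bar z)$ with $\norm{d_\xi}=1$. Call a constraint \emph{retained} if its index is in $A$. The multipliers of all other constraints are indexed by $A$, so they vanish both in $\bar z$ and in $d$. Let $T_A$ be the subspace orthogonal to the retained gradients, and let $Q:=\nabla^2F(\bar\xi)$. Then $d_\xi\in T_A$, and $Qd_\xi\in T_A^\perp$ by \eqref{block}. Each modification below can be made arbitrarily small.

\emph{Step 1: a segment of zeros.} Subtract a positive constant from every constraint that is not retained. Increase all multipliers of the retained constraints by positive amounts, which turns $\bar z$ into a point $z'$. Add linear functions to $F$ and $f$ so that $H^\lambda(z')=0$. Then $z'$ is a strictly complementary zero whose active constraints are exactly the retained ones.

Using a cutoff function, make $F$ and $f$ equal to their second-order Taylor polynomials near $\bar\xi$. With cutoff radius $\rho$, this is a change of order $\rho$ in the $C^2$ norm. Finally, add $\frac\gamma2\norm{P(\xi-\bar\xi)}^2$ to $F$, where $P:=I-d_\xi d_\xi^T$. For all but finitely many $\gamma$, the bilinear form of $Q+\gamma P$ on $T_A$ has null space $\R d_\xi$, and we choose such a $\gamma$.

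Now $H^\lambda$ is affine near $z'$, and its Jacobian still annihilates $d$. So there is $\rho_0>0$, as small as we wish, such that the points $z'+td$ with $|t|\le\rho_0$ lie in the interior of this region and are zeros with the same pattern as $z'$.

\emph{Step 2: selecting one zero.} Put $t(\xi):=d_\xi^T(\xi-\bar\xi)$ and add $\psi(t(\xi))$ to $F$, where $\psi\in C^\infty(\R)$ and $\psi'$ has exactly one zero $t^*$ in $(-\rho_0,\rho_0)$. Then $\tilde z:=z'+t^*d$ is a zero. By strict complementarity, any zero $z$ near $\tilde z$ has the same pattern. Hence $\xi-\bar\xi\in T_A$ and
\[
(Q+\gamma P)(\xi-\bar\xi)+\psi'(t(\xi))d_\xi\in T_A^\perp.
\]
The inner product with $d_\xi$ gives $\psi'(t(\xi))=0$, so $t(\xi)=t^*$. It follows that $\xi-\bar\xi$ is in the null space $\R d_\xi$, and thus $\xi=\tilde\xi$.

\emph{Step 3: hiding $t^*$.} Fix $\beta\in C^\infty(\R)$ with $\beta=1$ on $[-1,1]$, $\beta=0$ outside $(-16,16)$, and $t\beta'(t)<0$ for $1<|t|<16$. Put $\rho_j:=8^{-j}\rho_0$, $a_0:=0$ and $a_j:=a_{j-1}\pm4\rho_j$, with signs to be chosen. The intervals $I_j:=[a_j-\rho_j,a_j+\rho_j]$ are nested and shrink to a point $t^*$ in the interior of $I_0$. For $\alpha>0$ define
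\[
\psi(t):=-\alpha\sum_{j\ge1}\exp(-j^2)\,\beta\Big(\frac{t-a_j}{\rho_j}\Big).
\]
This function is $C^\infty$, and its $C^2$ norm is $O(\alpha)$ uniformly in the signs. We have $\psi'(t^*)=0$, and every term contributes a nonnegative amount to $(t-t^*)\psi'(t)$. Each $t\in I_0\setminus\{t^*\}$ lies in some $I_{j-1}\setminus I_j$. There $1<|t-a_j|/\rho_j\le12$, so the $j$th contribution is positive. Thus Step 2 applies for every choice of signs.

Enumerate $D$ by $i=0,1,\dots$, with repetitions if necessary. At stage $j=2^i(2k+1)$, let $t_j:=t(\xi^k)$, where $\xi^k$ is the $k$th primal iterate from the $i$th starting point. Choose the $j$th sign so that $|t_j-a_j|\ge4\rho_j$. Whatever the later signs are, all terms of $\psi$ with index greater than $j$ are supported within distance $3\rho_j$ of $a_j$, and so vanish near $t_j$. The information returned at this iterate is therefore fixed by stage $j$. Earlier iterates from the same starting point belong to earlier stages, so the construction is well defined by induction. Since $t^*\in I_j$, we obtain
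\[
\norm{\xi^k-\tilde\xi}\ge|t_j-t^*|\ge3\rho_0\,8^{-2^i(2k+1)}.
\]
Taking $k$th roots proves (b).
\end{proof}

\section{Globalized Gauss-Newton method}\label{SecGlobal}
Descent on $\norm{\Upsilon^\lambda}^2$ can end at a point that is not a zero. We use descent on $F$ instead, for problems with a uniform weak sharp lower-level minimum. This is the classical sufficient condition for partial calmness \cite{YZ}; for the form used here, compare \cite{MM}. Let $\Omega$ be the feasible set of \eqref{bp}.

\begin{asm}\label{ass}\leavevmode
\begin{itemize}
\item[(i)] $G$ depends only on $x$ and has convex components. The set $\Omega$ is nonempty and bounded, and $S(x)\ne\emptyset$ for all $x\in X:=\{x:G(x)\le0\}$.
\item[(ii)] $\varphi$ is Lipschitz continuous on $X$. There are $\kappa,\eta>0$ such that, for $x\in X$ and $\dist(\xi,\Omega)\le\eta$,
\[
\dist(y,S(x))\le\kappa\big(\max\{0,f(\xi)-\varphi(x)\}+\norm{\max\{0,g(\xi)\}}\big).
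\]
\item[(iii)] Either all points of $\Omega$ are lower- and upper-level regular, or $g$ and $G$ are affine.
\end{itemize}
\end{asm}

The set $\Omega$ is then compact. Given (i), condition (ii) holds whenever $f(\xi)=a^Ty$ and $g(\xi)=g^0(x)+By$. In that case the inequality is Hoffman's bound, and $\varphi$ is a polyhedral convex function of $g^0(x)$.

The outer iteration below linearizes the penalized value function, as in \cite{YYZZ}, and restores feasibility through the lower-level problem, as in \cite{ACCFS}. It requires projections onto $S(x)$, which are convex problems when the lower level is convex in $y$.

\begin{alg}[Globalized Gauss-Newton Method for Bilevel Optimization]\label{global}\leavevmode
\begin{description}
\item[Step 0:] Choose $\xi\in\Omega$ and $\lambda:=\lambda_0>0$.
\item[Step 1:] Let $w$ be the lower-level Lagrange multiplier of least norm at $\xi$.
\item[Step 2:] Compute the solution $e=(e_x,e_y)$, and the multiplier $(u,v)$ of least norm, of
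\begin{equation}\label{sub}
\min_e~\big(\nabla F(\xi)-\lambda\nabla g(\xi)^Tw\big)^Te+\tfrac\lambda2\norm e^2\quad\mbox{s.t.}\quad g(\xi)+\nabla g(\xi)e\le0,\;\;G(x+e_x)\le0.
\end{equation}
Set $x^+:=x+e_x$, and let $y^+$ be a point of $S(x^+)$ nearest to $y+e_y$.
\item[Step 3:] If $F(\xi^+)>F(\xi)-\frac\lambda2\norm e^2$, double $\lambda$ and go to Step 2.
\item[Step 4:] Apply Algorithm \ref{local} with $\lambda$, $\Sigma_+$ and $z^0:=(\xi,u,v,w)$. If it reports failure, set $\xi:=\xi^+$ and go to Step 1.
\end{description}
\end{alg}

Problem \eqref{sub} is strongly convex, and $e=0$ is feasible. The multipliers in Steps 1 and 2 exist by Assumption \ref{ass}(iii), since upper-level regularity provides a Slater point of \eqref{sub}. Moreover, $w$ is bounded on $\Omega$, and for fixed $\lambda$ the vector $(u,v)$ is bounded along any sequence in $\Omega$ for which $e\to0$. Indeed, in the regular case, normalizing an unbounded sequence would give a nontrivial nonnegative combination of active gradients that vanishes at a point of $\Omega$, which is impossible. In the affine case, Carath\'eodory's theorem gives multipliers supported on linearly independent rows of a fixed matrix, and these are bounded.

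\begin{lem}\label{descent}
Under Assumption \ref{ass}, there is $\bar\lambda$ such that $F(\xi^+)\le F(\xi)-\frac\lambda2\norm e^2$ for all $\xi\in\Omega$ and $\lambda\ge\bar\lambda$.
\end{lem}
\begin{proof}
Put $\pi:=-w^T\nabla g(\xi)e=-w^T(g(\xi)+\nabla g(\xi)e)\ge0$. The first-order condition for \eqref{sub}, tested at the feasible point $0$, gives
\begin{equation}\label{vi}
\nabla F(\xi)^Te\le-\lambda(\pi+\norm e^2).
\end{equation}
In particular $\norm e\le\norm{\nabla F(\xi)}/\lambda\le\eta$ for large $\lambda$, uniformly on $\Omega$. Below, $C$ denotes constants independent of $\xi$ and of such $\lambda$.

Assumption \ref{ass}(ii) at $(x^+,y)$ provides $y'\in S(x^+)$ with $\norm{y'-y}\le C\norm e$. Since $\nabla_y\mathcal L(\xi,w)=0$ and $\mathcal L(\xi,w)=f(\xi)$, we have
\[
\varphi(x^+)\ge\mathcal L(x^+,y',w)\ge f(\xi)+\nabla\mathcal L(\xi,w)^Te-C\norm e^2=f(\xi)+\nabla f(\xi)^Te-\pi-C\norm e^2.
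\]
Thus $f(\xi+e)-\varphi(x^+)\le\pi+C\norm e^2$. Also $g_i(\xi+e)\le C\norm e^2$ for all $i$. Assumption \ref{ass}(ii) at $\xi+e$ now gives $\norm{\xi^+-\xi-e}\le C(\pi+\norm e^2)$. Together with \eqref{vi}, this yields
\[
F(\xi^+)\le F(\xi)+\nabla F(\xi)^Te+C(\pi+\norm e^2)\le F(\xi)-(\lambda-C)(\pi+\norm e^2),
\]
and it suffices to require also $\lambda\ge2C$.
\end{proof}

\begin{thm}\label{globthm}
Let Assumption \ref{ass} hold, fix $\lambda_0>0$, and suppose that one of the following is true:
\begin{itemize}
\item[(a)] $F(\xi)=F_0(\xi)+b^T\xi$, with $b$ outside the null set given by Theorem \ref{generic} for $F_0$;
\item[(b)] $g$ and $G$ are affine, and $\nabla^2F$ is positive definite at every point of $\Omega$;
\item[(c)] $g$ and $G$ are affine, and $F$ and $f$ are polynomials of degree at most two.
\end{itemize}
Then there is an integer $K$ such that, from every starting point in $\Omega$, Algorithm \ref{global} solves at most $K$ problems \eqref{sub} and then enters a successful run. This run converges Q-quadratically to a zero of $\Upsilon^\lambda$ for the final value of $\lambda$. In case (c), it reaches the zero in finitely many steps.
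\end{thm}
\begin{proof}
Theorem \ref{main} applies at every zero of every $\Upsilon^\lambda$ with primal part in $\Omega$. This follows from Theorem \ref{generic} in case (a) and from Theorem \ref{suff}(a) in case (b). In case (c), all $E_A$ are affine, so \eqref{EB} holds. By Lemma \ref{descent}, $\lambda$ stays in a finite set that does not depend on the starting point.

We claim that there is $\epsilon_0>0$ such that Step 4 does not report failure when $\norm e\le\epsilon_0$. Otherwise there are points $z_j=(\xi_j,u_j,v_j,w_j)$, generated in Steps 1 and 2 with a common $\lambda$ and with $e_j\to0$, from which Algorithm \ref{local} fails. They are bounded, so we may assume $z_j\to\bar z$ with $\bar\xi\in\Omega$. The optimality conditions of \eqref{sub} are
\begin{gather*}
\nabla F(\xi_j)+\nabla g(\xi_j)^T(u_j-\lambda w_j)+\nabla G(\xi_j+e_j)^Tv_j=-\lambda e_j,\\
u_j\ge0,\qquad v_j\ge0,\qquad u_j^T\big(g(\xi_j)+\nabla g(\xi_j)e_j\big)=0,\qquad v_j^TG(\xi_j+e_j)=0.
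\end{gather*}
Passing to the limit here and in the lower-level conditions for $w_j$ gives $\Upsilon^\lambda(\bar z)=0$. By Theorem \ref{main}, Algorithm \ref{local} succeeds from $z_j$ for large $j$. This contradiction proves the claim.

Each failure in Step 4 takes finitely many steps, and by the claim it is followed by a decrease of $F$ of at least $\lambda_0\epsilon_0^2/2$. Since $F$ is bounded on $\Omega$, the number of failures is bounded independently of the starting point. So is the number of doublings of $\lambda$. The remaining assertions follow from Lemma \ref{run}.
\end{proof}

In view of \eqref{cost}, a point with $\norm{\Upsilon^\lambda(z)}\le\epsilon$ is found with a bounded number of outer iterations and $O(\log\log(1/\epsilon))$ Gauss-Newton steps. The constants depend on the problem and on $\lambda_0$, but not on the starting point.

\subsection{Final comments}
None of the four assumptions of Theorem \ref{old} is needed to solve \eqref{ups} at a quadratic rate. Primal regularity is enough. Its full version holds for almost every linear perturbation of $F$ and, for affine constraints, is exactly what stable superlinear convergence requires.

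These results have limits. As in \cite{FTZ}, the computed points satisfy optimality conditions and need not be minimizers of \eqref{bp}. We do not treat problems for which \eqref{ups} has no solution. When the primal part is not isolated, we do not claim that \eqref{EB} for $\bar A$ is weaker than the piecewise error bound of \cite{FHIS}. Theorem \ref{sharp} is proved only for affine constraints, and the methods have not been tested numerically.

\end{document}
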